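# Worst-Case ROC Curves at the Usual Rate, for All Budgets at Once

Claude

*Autonomous unpublished manuscript*

## 1. Motivation and overview

### How large a shift can a replacement withstand?

- Feng, Hong, Tang & Wang (2025) replace a doctor when a point on the algorithm's ROC curve is likely to beat both of the doctor's error rates.
- D. Wang (2026) requires this under every distribution in a Wasserstein ball, whose radius $\varepsilon$ is the *budget*. Wang's Theorem 1 estimates the worst-case ROC curve at rate $n^{-1/2}$. It treats **one fixed budget**, under a VC-type condition and a slope condition.
- The right budget is rarely known, so Wang recommends reporting the critical budget at which each decision changes. That budget is selected from the data, and the best threshold moves with it.

Can one validation sample estimate the curves of all budgets together?

### The usual argument fails across budgets

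Wang's proof first estimates the worst-case error rates of every threshold and then passes to the curve. Across all budgets the first step is impossible: no estimator of the rates is uniformly consistent. We show that the curves can still be estimated.

### This paper

1. **Guarantees.** The concave majorant of Wang's curve, and the curve reached by random thresholds, are estimated at rate $n^{-1/2}$ **simultaneously for all budgets**. The bound holds in finite samples, for every score and distribution. Wang's curve itself has this rate wherever its slope is bounded above and below (Theorem 1).
2. **The rates are sharp.** Uniformly over budgets, scores and distributions, the minimax rates in $n$ are as follows (Theorems 1 and 2).

   | Object | Error | Minimax rate |
   |---|---|---|
   | worst-case error rates | largest over thresholds | does not vanish |
   | Wang's curve | Lévy distance | $\sqrt{\log n/n}$ |
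   | the two concave curves | vertical, at false positive rates $\ge a>0$ | $1/\sqrt n$ |

3. **The budget can be chosen after seeing the data.** One rule per doctor is certified on a whole grid of budgets, with a margin that does not depend on the grid (Theorem 3).
4. **Random thresholds give up less.** For logistic scores and smooth densities, they reduce the price of robustness from order $\varepsilon^{1/2}$ to order $\varepsilon^{2/3}$ (Theorem 4).

### Related literature

- **An optimized rule at one budget.** Wang (2026); Lee & Raginsky (2018); Birrell & Shen (2026).
  → These impose entropy conditions, and each probability statement concerns one radius.
- **One rule at all budgets.** Xu, Lanzetti & Paccagnan (2026); Calafiore (2026).
  → These are the closest results. They use the fact that the failure sets of a single rule are nested in the radius. Calafiore notes that the argument does not directly cover a decision that changes with the radius. We treat that case for thresholds of a score.
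- **ROC curves without shift.** Provost & Fawcett (2001); Hajek & Kang (2022).
  → We borrow the concave majorant and the Lévy distance.
- **Randomized rules.** Xie, Gao & Xie (2021) use them for Wasserstein-robust tests, and Braverman & Garg (2020) against strategic agents. The $\sqrt\varepsilon$ effect for fixed rules is explained by Wang (2026); see also Yang & Gao (2022).
  → We find the exponent and constant for random thresholds.
- **Ideas used in the proofs.** Localization to near-minimizers follows Koltchinskii (2006), and repeated halving comes from discrepancy theory (Matoušek, Welzl & Wernisch 1993). Monotonicity of optimal robust risk in the radius is used by Bhattacharjee et al. (2023). Our lower bound adapts the idea of Montasser, Hanneke & Srebro (2019) that perturbations can make a simple class shatter large sets.

## 2. The rule

### Data and timing

- Cases $X$ lie in a Polish space $(\mathcal X,d)$. Their distribution is $P^0$ for healthy patients and $P^1$ for sick patients. The class shares are $p_0$ and $p_1$.
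- The score $m:\mathcal X\to[0,1]$ is any Borel function fitted on other data.
- The validation sample has $n_y\ge1$ independent cases from $P^y$. Put $n_*=\min\{n_0,n_1\}$.
- A hat means that $P=(P^0,P^1)$ is replaced by the empirical distributions. We write $Qf=\int f\,dQ$.

### The sets of deployment distributions

For each class $y$ and budget $\varepsilon\ge0$, let $k^y_\varepsilon:\mathcal X^2\to[0,\infty]$ be a Borel cost that vanishes on the diagonal and is nonincreasing in $\varepsilon$. The set $\mathcal U^y_\varepsilon(P)$ consists of the distributions that have a coupling with $P^y$ of expected cost at most one. Both of Wang's budgets have this form.

- **Average budget:** $k^y_\varepsilon=p_y\,d/\varepsilon$, with no movement allowed at $\varepsilon=0$. This gives the $W_1$ ball of radius $\varepsilon/p_y$, which is the set of class-$y$ distributions in Wang's ball.
- **Pointwise budget:** $k^y_\varepsilon=0$ if $d\le\varepsilon$, and $\infty$ otherwise.

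### Worst-case rates and three curves

Let $\mathcal C\subset[0,1]$ be a countable set of candidates. A *fixed threshold* $c\in\mathcal C\cup\{-1,1\}$ flags a case when $m(X)>c$. A *random threshold* is a finitely supported lottery over fixed thresholds, drawn afresh for each case. Either kind of *rule* flags with probability $h(m(X))$, for a nondecreasing $h$.

**Definition 1.** The worst-case false positive and false negative rates are
$$A_\varepsilon(h)=\sup_{Q\in\mathcal U^0_\varepsilon(P)}Q(h\circ m),\qquad B_\varepsilon(h)=\sup_{Q\in\mathcal U^1_\varepsilon(P)}Q(1-h\circ m).$$
Wang's curve is
$$g_\varepsilon(\alpha)=\sup\{1-B_\varepsilon(h):\ h\text{ a fixed threshold},\ A_\varepsilon(h)\le\alpha\}.$$
Let $\bar g_\varepsilon$ be its least concave majorant on $[0,1]$. Let $G_\varepsilon$ be the same supremum over random thresholds.

Both rates are convex in $h$. Hence $G_\varepsilon$ is concave and $g_\varepsilon\le\bar g_\varepsilon\le G_\varepsilon$.

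Countability of $\mathcal C$ serves only measurability. For either of Wang's budgets, rational thresholds give the same curves as real ones when $m$ is finite-valued or continuous on $\mathbb R^d$. To see this, approach $c$ from above, and use compactness of balls in the next formula.

### Proposition 1: the dual of a worst case

This is the standard duality of Blanchet & Murthy (2019) and Zhang, Yang & Gao (2025). For a bounded Borel $\varphi\ge0$, put
$$T^y_{\varepsilon,\lambda}\varphi(x)=\sup_{x'}\{\varphi(x')-\lambda k^y_\varepsilon(x,x')\}.$$
Then
$$\sup_{Q\in\mathcal U^y_\varepsilon(P)}Q\varphi=\inf_{\lambda>0}\{\lambda+P^yT^y_{\varepsilon,\lambda}\varphi\}.$$

The function $T^y_{\varepsilon,\lambda}\varphi$ lies in $[0,\sup\varphi]$. It increases with $\varepsilon$ and decreases with $\lambda$.

## 3. Statistical guarantees

The constants $C$, $C_0$ and $c_0$ are universal and positive. The constant $C_K$ depends only on $K$.

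### Theorem 1: all budgets together are estimated at the usual rate

Call $(\varepsilon,\alpha)$ *$K$-regular* if $[\alpha-2/K,\alpha+2/K]\subset[0,1]$ and all difference quotients of $g_\varepsilon$ on this interval lie in $[1/K,K]$.

**Theorem 1.** For every score, family of costs and $P$:

(i) For $a\in(0,1]$, and for both $\Gamma=\bar g$ and $\Gamma=G$,
$$\mathbb E\,\sup_{\varepsilon\ge0}\ \sup_{\alpha\in[a,1]}\big|\widehat\Gamma_\varepsilon(\alpha)-\Gamma_\varepsilon(\alpha)\big|\le\frac{C\log^{3/2}(e/a)}{\sqrt{\min\{an_0,n_1\}}}.$$

(ii) In outer expectation,
$$\mathbb E\sup_{(\varepsilon,\alpha)\ K\text{-regular}}\big|\widehat g_\varepsilon(\alpha)-g_\varepsilon(\alpha)\big|\le\frac{C_K}{\sqrt{n_*}}.$$

(iii) For each single $\varepsilon$ and each $x>0$, with probability at least $1-e^{-x^2}$, all random thresholds satisfy
$$\max\big\{|\widehat A_\varepsilon(h)-A_\varepsilon(h)|,\ |\widehat B_\varepsilon(h)-B_\varepsilon(h)|\big\}\le\frac{C_0+x}{\sqrt{n_*}}.$$

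Parts (i) and (ii) are the main results, and (iii) is an ingredient. The lower slope bound in (ii) is not among Wang's conditions. With the upper bound alone, (iii) gives Wang's rate at one budget, and Theorem 2(i) gives $\sqrt{\log n/n}$ across budgets.

**Why it holds.** The smallest achievable weighted error is bounded and monotone in the budget, so the budgets fall into a few groups on which it is almost constant. Take a nearly optimal rule and lower the budget to the bottom of its group. Its dual functions fall pointwise, but their means cannot fall much. They are therefore close to dual functions at one of a few budgets.

### Corollary 1: the prevalence may be estimated

Consider the average budget with $n$ independent labelled cases and $0<p_1<1$. Let the estimator use the sample class shares, as Wang's does. For fixed $a$ and $K$, the suprema in Theorem 1(i) and (ii) are $O_p(n^{-1/2})$.

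### Theorem 2: what cannot be improved

Extend each curve by $1$ for $\alpha>1$. The Lévy distance $d_L(g,g')$ is the infimum of the $\eta>0$ such that $g(\alpha)\le g'(\alpha+\eta)+\eta$ and $g'(\alpha)\le g(\alpha+\eta)+\eta$ for all $\alpha\ge0$.

**Theorem 2.**

(i) For every score, family of costs and $P$, with probability at least $1-\gamma$,
$$\sup_{\varepsilon\ge0}d_L(\widehat g_\varepsilon,g_\varepsilon)\le C\sqrt{\log(2n_*/\gamma)/n_*}.$$

(ii) Take $\mathcal X=\mathbb R$, rational thresholds, the average budget with $p_1=1/2$, and $n_0=n_1=n$ large. For each inequality below there is a finite-valued score, depending on $n$, such that every estimator satisfies the inequality with probability at least $1/2$ under some $P$:
$$\text{(a)}\ \sup_{\varepsilon,\ h\text{ fixed}}|\widetilde A_\varepsilon(h)-A_\varepsilon(h)|\ge\frac1{16},\qquad\text{(b)}\ \sup_\varepsilon d_L(\widetilde g_\varepsilon,g_\varepsilon)\ge c_0\sqrt{\frac{\log n}{n}}.$$

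(iii) For $a\le1/2$ and a binary score, every estimator of the single number $\bar g_0(a)=G_0(a)$ has, under some $P$, expected absolute error at least
$$c_0\min\big\{1,\ \min\{an_0,n_1\}^{-1/2}\big\}.$$

Up to the factor $\log^{3/2}(e/a)$, the whole family of concave curves is thus as easy to estimate as one point of the curve without shift.

### Theorem 3: replacement at a budget chosen from the data

As in Wang (2026), the false and true positive rates $(\alpha_{H,j},\beta_{H,j})$ of the $J$ doctors do not change at deployment. Their histories are independent of the validation sample. They give bounds $\underline\alpha_j\le\alpha_{H,j}$ and $\overline\beta_j\ge\beta_{H,j}$ that hold jointly with probability at least $1-\gamma/2$, for example by Hoeffding's inequality.

Fix any finite grid $\mathcal E$ of budgets, and put $e_n=(C_0+\sqrt{\log(6J/\gamma)})/\sqrt{n_*}$. Use either fixed or random thresholds throughout. For doctor $j$, a rule $h$ *passes at $\varepsilon$ with margin $x$* if
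$$\widehat A_\varepsilon(h)\le\underline\alpha_j-x,\qquad 1-\widehat B_\varepsilon(h)\ge\overline\beta_j+x.$$

- *Certify* each $\varepsilon\in\mathcal E$ at which some rule passes with margin $3e_n$.
- If some budget is certified, choose a rule $\widehat h_j$ that passes with margin $e_n$ at the largest possible budget in $\mathcal E$.

**Theorem 3.** With probability at least $1-\gamma$, for all $j$ and all $\varepsilon\in\mathcal E$:

(i) If $\varepsilon$ is certified, $\widehat h_j$ dominates doctor $j$ under every deployment distribution within budget $\varepsilon$.

(ii) If some rule has $A_\varepsilon(h)\le\underline\alpha_j-4e_n$ and $1-B_\varepsilon(h)\ge\overline\beta_j+4e_n$, then $\varepsilon$ is certified.

## 4. What the rule gives up, and the choice of threshold

### Theorem 4: a random threshold turns $\varepsilon^{1/2}$ into $\varepsilon^{2/3}$

Take the average budget on Euclidean $\mathbb R^d$, a dense $\mathcal C$, and a logistic score with slope vector $w\neq0$. Suppose that $Z=w^\top X/\|w\|$ has positive $C^1$ densities $f_0,f_1$ in the two classes, with $(f_1/f_0)'>0$.

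Fix $\alpha\in(0,1)$, and let $t$ solve $P^0(Z>t)=\alpha$. Put
$$\mu=\frac{f_1(t)}{f_0(t)},\qquad S=f_1'(t)-\mu f_0'(t)>0.$$

**Theorem 4.** As $\varepsilon\downarrow0$,
$$g_0(\alpha)-g_\varepsilon(\alpha)\sim\Big(\mu\sqrt{2f_0(t)/p_0}+\sqrt{2f_1(t)/p_1}\Big)\,\varepsilon^{1/2},$$
$$g_0(\alpha)-G_\varepsilon(\alpha)\sim\Big(\frac{9S}{32}\Big)^{1/3}\Big(\frac\mu{p_0}+\frac1{p_1}\Big)^{2/3}\varepsilon^{2/3}.$$

An average budget is spent on the cases nearest a fixed threshold, and a random threshold spreads out that target. For $Z\mid Y=y\sim N(y,1)$, $p_1=1/2$, $t=1/2$ and $\varepsilon=0.001$, the two leading terms are $0.075$ and $0.012$.

## 5. Conclusion

### Summary

1. One sample estimates the concave worst-case ROC curves of all budgets at rate $n^{-1/2}$, although the underlying error rates cannot be estimated uniformly.
2. Wang's curve has the same rate where its slope is regular. Without conditions, its Lévy error costs exactly a factor $\sqrt{\log n}$ more.
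3. Random thresholds lower the order of the price of a small average budget.

### Guidance for practice

- Report a band for the curves across budgets. Inverting it bounds the critical budget of every pair $(\alpha,\beta)$ with $\alpha\ge a$ at once.
- Select the deployed rule at the largest budget that passes the weaker test in Theorem 3.
- The results assume exactly computed worst-case rates. We have not evaluated the universal constants, and we do not know whether the factor $\log^{3/2}(e/a)$ is needed.

## Backup

### Backup: proof of Proposition 1

Drop the indices $y,\varepsilon$. Let $v(r)$ be the supremum of $\int\varphi(x')\,d\pi$ over couplings $\pi$ with first marginal $P$ and cost at most $r$. It is bounded, nondecreasing and concave on $[0,\infty)$.

The function $T_\lambda\varphi$ is universally measurable and has universally measurable near-maximizers (Bertsekas & Shreve 1978, Propositions 7.47 and 7.50). These have bounded cost. Hence $\sup_r\{v(r)-\lambda r\}=PT_\lambda\varphi$ for $\lambda>0$, which gives $v(1)\le\lambda+PT_\lambda\varphi$.

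Let $\lambda^*\ge0$ be a supergradient of $v$ at $1$. For $\lambda>\lambda^*$ we get $\lambda+PT_\lambda\varphi\le v(1)+\lambda-\lambda^*$. Let $\lambda\downarrow\lambda^*$. ∎

### Backup: Proposition 2, the optimal values behind Theorem 1

Fix $\Lambda\ge0$ and $M\ge1$. Put
$$F_b(u,v)=u+\Lambda(u-b)_++v,\qquad N=\min\{n_0/M,n_1\},\qquad L=\log^{3/2}(eM).$$
Write $\Lambda'=1+\Lambda$. Then $F_b(u,v)\ge u+v$, and raising either argument by $x$ raises $F_b$ by an amount in $[x,\Lambda'x]$.

A *problem* $i=(\varepsilon,\mu,\nu,b,\mathcal H)$ has value
$$R_i(P)=\inf_{h\in\mathcal H}F_b\big(\mu A_\varepsilon(h;P),\ \nu B_\varepsilon(h;P)\big).$$
We consider two collections of problems.

- **(I)** Here $\Lambda=b=0$, $M=1$, and $\varepsilon$ is fixed. The pair $(\mu,\nu)$ is $(1,0)$ or $(0,1)$, and $\mathcal H$ is any single rule.
- **(II)** Here $\nu=1$, and $\mathcal H$ is held equal to the class of fixed thresholds or to the class of random thresholds. The parameters $\varepsilon\ge0$, $\mu\in[0,M]$ and $b\in[0,1]$ vary.

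All values lie in $[0,1]$. In (II) this holds because $h\equiv0$ is available.

**Proposition 2.** For either collection, $\mathbb E\sup_i|R_i(\widehat P)-R_i(P)|\le CL/\sqrt N$.

In this proposition and its proof, $C$ may depend on $\Lambda$ and on nothing else. The proof uses two lemmas. We write $\mathsf N(\delta,\mathcal F)$ for covering numbers, and
$$D(\delta)=\min\{\delta^{-2},\sqrt M/\delta\}.$$
Splitting the integral at $M^{-1/2}$ gives
$$\int_0^1\sqrt{D(\delta)\log(2/\delta)}\,d\delta\le CL.\tag{1}$$

### Backup: Lemma 1, the dual functions at one budget

**Lemma 1.** Fix a cost $k$, a finitely supported probability $H$, and $\lambda_*\in(0,1]$. Let $\mathcal F$ consist of the functions $\ell=T_\lambda(\psi\circ m)$ with $\lambda\in[\lambda_*,2]$, $\psi:[0,1]\to[0,M]$ monotone, and $H\ell\le4$. In the norm $\|\ell\|^2=H\ell^2/M$, for $0<\delta\le1$,
$$\log\mathsf N(\delta,\mathcal F)\le C\{D(\delta)\log(2/\delta)+\log(2/\lambda_*)\}.$$

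*Proof.* Round $\lambda$ up to a point $\lambda'$ of the grid $\lambda_*(1+\delta^2)^j$, and let $\ell'$ be the resulting function. At most $C\delta^{-2}\log(2/\lambda_*)$ grid points are used. Only destinations with $\lambda k\le M$ matter in the supremum defining $\ell$. So $0\le\ell-\ell'\le\min\{\delta^2M,\ell\}$, and $\|\ell-\ell'\|\le2\delta$.

Put $q=\lceil D(\delta)\rceil$. Round $\psi$ down to multiples of $M/q$, which turns $\ell'$ into $\ell''$. Then $0\le\ell'-\ell''\le\min\{M/q,\ell\}$, so
$$\|\ell'-\ell''\|^2\le\min\{M/q^2,\ 4/q\}\le4\delta^2.$$

With $S_j=\{\psi\circ m\ge jM/q\}$, we have
$$\ell''=\max_{1\le j\le q}u_j,\qquad u_j(x)=\Big(jM/q-\lambda'\inf_{x'\in S_j}k(x,x')\Big)_+ .$$
Fix $\lambda'$, $j$ and the direction of monotonicity. As $\psi$ varies, the sets $S_j$ are nested. The functions $u_j$ are therefore totally ordered, and their $L_1(H)$ distances are differences of means. Since $Hu_j\le4$, they have an $L_1(H)$ net of radius $\delta^2/q$ with at most $1+4q/\delta^2$ elements.

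Replacing every $u_j$ by its net point changes the maximum by at most $\delta^2$ in $L_1(H)$, and hence by at most $\delta$ in $\|\cdot\|$. This gives a $5\delta$-net of size at most
$$C\delta^{-2}\log(2/\lambda_*)\,(1+4q/\delta^2)^q.$$
Use $q\le2D(\delta)\le2\delta^{-2}$ and rescale $\delta$. ∎

### Backup: Lemma 2, halving a sample

Fix $n_y$ pairs of points in class $y$, and let $H^y$ be the empirical distribution of all $2n_y$ points. Independent fair signs $\sigma$ select one point of each pair. The selected points have empirical distributions $P_\sigma=(P^0_\sigma,P^1_\sigma)$.

**Lemma 2.** For either collection, restricted to any finite set of budgets,
$$\mathbb E_\sigma\sup_i|R_i(P_\sigma)-R_i(H)|\le CL/\sqrt N.$$

*Proof.* We may assume that $N\ge L^2$ and that $N$ exceeds a constant depending on $\Lambda$, since otherwise the claim is trivial. Put $\tau=\min\{1,L^2/\log(2N)\}$. Then $3\Lambda'/N\le\tau$.

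**Step 1: few budgets matter.** Let $\eta\in(0,1]$. We claim that the budgets split into at most $CM/\eta^3$ intervals, on each of which $R_i(H)$ varies by at most $\eta$ when the other parameters are held fixed.

This is trivial in (I). In (II), the value is nondecreasing in $\varepsilon$ and $\Lambda'$-Lipschitz in each of $\mu$ and $b$. Take a grid for $(\mu,b)$ of mesh $\eta/(8\Lambda')$, with at most $CM/\eta^2$ points. Group together the budgets for which $\lfloor2R_i(H)/\eta\rfloor$ agrees at every grid point. Each of these integers is monotone in $\varepsilon$ and changes at most $2/\eta$ times, which bounds the number of groups. Within a group, the value varies by at most $\eta/2$ at grid points and by at most $\eta$ elsewhere.

Apply the claim with $\eta=1/N$. The value $R_i(P_\sigma)$ is also monotone in $\varepsilon$. At an error of $1/N$, we may therefore keep only the smallest and largest budget of each group. At most $CMN^3$ budgets remain.

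**Step 2: dual certificates.** A *certificate* for problem $i$ consists of $h\in\mathcal H$ and $\lambda_0,\lambda_1>0$. Its functions and its objective are
$$\ell_0=T^0_{\varepsilon,\lambda_0}(\mu\,h\circ m),\qquad\ell_1=T^1_{\varepsilon,\lambda_1}\big(\nu(1-h\circ m)\big),$$
$$\Psi(P)=F_b(\lambda_0+P^0\ell_0,\ \lambda_1+P^1\ell_1).$$
By Proposition 1, $R_i(P)=\inf\Psi(P)$.

Call a certificate *admissible* if both multipliers lie in $[1/N,2]$. A certificate with $\Psi(P)\le2$ has multipliers at most $2$, and raising them to at least $1/N$ adds at most $2\Lambda'/N$. So for every $P$, the infimum over admissible certificates is at most $R_i(P)+2\Lambda'/N$.

Put $M_0=M$, $M_1=1$ and $\|\ell\|_y^2=H^y\ell^2/M_y$. Define two classes for each $y$.

- $\mathcal B_y$ is the union, over the remaining budgets, of the classes in Lemma 1 for $H^y$, $M_y$ and $\lambda_*=1/(MN)$.
- $\mathcal N_y$ consists of the functions $\ell_y$ of admissible certificates with $\Psi(H)\le R_i(H)+\tau$, over all remaining problems $i$.

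Certificates of the second kind have $H^y\ell_y\le2$, so $\mathcal N_y\subset\mathcal B_y$. Let
$$Z_y(\ell)=(P^y_\sigma-H^y)\ell,\qquad U=\max_y\sup_{\mathcal B_y}|Z_y|,\qquad V=\max_y\sup_{\mathcal N_y}|Z_y|.$$

**Step 3: only nearly optimal certificates matter.** Some admissible certificate has $\Psi(H)\le R_i(H)+3\Lambda'/N$. Its functions lie in $\mathcal N_y$, so
$$R_i(P_\sigma)\le R_i(H)+3\Lambda'/N+2\Lambda'V.$$

For the reverse bound, suppose that $U\le\tau/(2\Lambda')$, and take any admissible certificate.

- If $\Psi(H)\le R_i(H)+\tau$, then $\Psi(P_\sigma)\ge R_i(H)-2\Lambda'V$.
- If $\Psi(H)>R_i(H)+\tau$ and $H^0\ell_0\le4$, then $\ell_y\in\mathcal B_y$ for both $y$. So $\Psi(P_\sigma)\ge\Psi(H)-2\Lambda'U\ge R_i(H)$.
- If $H^0\ell_0>4$, put $\kappa=4/H^0\ell_0\in[1/M,1]$. Since $\kappa T_\lambda\varphi=T_{\kappa\lambda}(\kappa\varphi)$, we have $\kappa\ell_0\in\mathcal B_0$. So $\Psi(P_\sigma)\ge P^0_\sigma(\kappa\ell_0)\ge4-U\ge R_i(H)$.

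All values lie in $[0,1]$. Therefore
$$\mathbb E_\sigma\sup_i|R_i(P_\sigma)-R_i(H)|\le\frac CN+2\Lambda'\,\mathbb E_\sigma V+\mathbb P_\sigma\Big(U>\frac{\tau}{2\Lambda'}\Big).\tag{2}$$

**Step 4: covering numbers.** Lemma 1 and Step 1 give, for $0<\delta\le1$,
$$\log\mathsf N(\delta,\mathcal B_y)\le C\{D(\delta)\log(2/\delta)+\log(2MN)\}.\tag{3}$$
We now remove $N$ from this bound for $\mathcal N_y$, at scales $\delta\in[\sqrt\tau,1]$.

Apply the claim in Step 1 with $\eta=\delta^2$. Given a certificate in the definition of $\mathcal N_y$, lower its budget to the smallest one in its group, and replace each $\lambda_y$ by $\max\{\lambda_y,\eta\}$. Let $\ell'_y$ and $\Psi'$ be the new functions and objective. Both changes lower the functions, so $0\le\ell'_y\le\ell_y$ pointwise.

The new certificate belongs to a problem whose value under $H$ is at least $R_i(H)-\eta$. Hence
$$R_i(H)-\eta\ \le\ \Psi'(H)\ \le\ \Psi(H)+2\Lambda'\eta-\sum_yH^y(\ell_y-\ell'_y).$$
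Since $\Psi(H)\le R_i(H)+\tau$ and $\tau\le\eta$, it follows that
$$\|\ell_y-\ell_y'\|_y^2\le H^y(\ell_y-\ell'_y)\le(2+2\Lambda')\,\delta^2.$$
Each $\ell'_y$ lies in one of at most $CM/\delta^6$ classes of Lemma 1 with $\lambda_*=\delta^2$. Thus
$$\log\mathsf N(C\delta,\mathcal N_y)\le C\{D(\delta)\log(2/\delta)+\log(2M)\},\qquad\sqrt\tau\le\delta\le1.\tag{4}$$

**Step 5: chaining.** The variable $Z_y(\ell)$ is linear in $\ell$. It is a Rademacher sum whose squared coefficients add to at most $H^y\ell^2/n_y\le\|\ell\|_y^2/N$. Both classes have radius at most $2$. Dudley's inequality (van der Vaart & Wellner 1996, Corollary 2.2.5) gives, for either class $\mathcal F$,
$$\Big(\mathbb E_\sigma\sup_{\mathcal F}Z_y^2\Big)^{1/2}\le\frac C{\sqrt N}\Big(1+\int_0^4\sqrt{\log\mathsf N(\delta,\mathcal F)}\,d\delta\Big).$$

For $V$, use (3) below $\sqrt\tau$ and (4) above it. With (1), this gives
$$\sqrt N\,\mathbb E_\sigma V\le C\big(L+\sqrt{\tau\log(2N)}\big)\le CL.$$
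For $U$, (1), (3) and Markov's inequality give
$$\mathbb P_\sigma\Big(U>\frac\tau{2\Lambda'}\Big)\le\frac{C(L^2+\log 2N)}{N\tau^2}\le\frac{C(L^2+\log^3 2N)}N\le\frac{CL}{\sqrt N}.$$
The middle inequality follows by treating $\tau=1$ and $\tau<1$ separately. Substitute both bounds in (2). ∎

### Backup: proof of Proposition 2

**Finitely many problems.** Extend each class sample to an infinite independent sequence. Let $P_{(j)}$ be the empirical distributions of the first $2^jn_y$ cases. By exchangeability, $P_{(j)}$ is distributed as a random half of $P_{(j+1)}$, jointly with $P_{(j+1)}$. So Lemma 2 gives
$$\mathbb E\max_i|R_i(P_{(j)})-R_i(P_{(j+1)})|\le\frac{CL}{\sqrt{2^jN}}.$$
Summing over $j\ge0$ proves the bound, provided that $R_i(P_{(j)})\to R_i(P)$ in mean for each $i$. Monotone convergence then extends the bound to countably many problems.

**Collection (I).** For an integer $q$, restricting $\lambda$ to multiples of $1/q$ in $(0,2]$ changes the infimum in Proposition 1 by at most $1/q$, under every distribution. The law of large numbers therefore gives the required convergence. The rates are $1$-Lipschitz in $h$ for the supremum norm, and lotteries with rational weights form a countable dense set. This proves (I).

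**Collection (II).** The required convergence now follows from (I), because $F_b$ is Lipschitz. By continuity, it suffices to take $(\mu,b)$ rational. Take the rational budgets together with all discontinuity points of the monotone functions $\varepsilon\mapsto R_i(P)$ for rational $(\mu,b)$. This set is countable.

At any other budget, $R_i(P)$ is continuous, and $R_i(\widehat P)$ lies between its values at rational budgets on either side. The supremum over all problems therefore equals the countable supremum. ∎

### Backup: proof of Theorem 1 and Corollary 1

**Part (iii).** Proposition 2 for (I) bounds the mean of the supremum over $h$ by $C_0/\sqrt{n_*}$. By Proposition 1, changing one case of class $y$ changes that supremum by at most $1/n_y$. The squares of these changes add to at most $2/n_*$, so McDiarmid's inequality gives the claim.

**Part (i).** Use (II) with $\Lambda=0$ and $M=1/a$, and write $R(\varepsilon,\mu)$ for the value. A line $\alpha\mapsto z+\mu\alpha$ with $\mu\ge0$ lies above the curve of the class $\mathcal H$ exactly when $z\ge1-R(\varepsilon,\mu)$.

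The concave majorant $\Gamma_\varepsilon$ takes values in $[0,1]$ and equals $1$ at $\alpha=1$. At each $\alpha\ge a$ it therefore has a supporting line with slope in $[0,1/a]$. Hence
$$\Gamma_\varepsilon(\alpha)=\min_{0\le\mu\le1/a}\{1+\mu\alpha-R(\varepsilon,\mu)\}.$$
The same identity holds under $\widehat P$. Apply Proposition 2.

**Part (ii).** Regular pairs exist only if $K\ge4$. We use two supporting wedges in place of a line. Put
$$w_1(u)=\max\{u/K^2,Ku\},\qquad w_2(u)=\max\{u/(2K^2),2Ku\},$$
so that $w_2(u)\ge w_1(u)+|u|/(2K^2)$. For $s=1,2$, let
$$W_s(\varepsilon,\alpha_0)=\sup_{h\text{ fixed}}\{1-B_\varepsilon(h)-w_s(A_\varepsilon(h)-\alpha_0)\}.$$
This equals $1+\mu\alpha_0-R_i$ for the problem in (II) with $M=1$, $\mu=1/(sK^2)$, $\Lambda=s^2K^3-1$ and $b=\mu\alpha_0$. By Proposition 2, the quantity
$$\Delta_0=\max_s\ \sup_{\varepsilon\ge0,\ \alpha_0\in[0,1]}|\widehat W_s-W_s|$$
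has mean at most $C_K/\sqrt{n_*}$. Fix any $\Delta>\Delta_0$.

Let $(\varepsilon,\alpha)$ be $K$-regular and let $\alpha_0\in[\alpha-1/K,\alpha]$. Then
$$g_\varepsilon(\alpha')\le g_\varepsilon(\alpha_0)+w_1(\alpha'-\alpha_0)\qquad\text{for all }\alpha'\in[0,1].$$
Within $1/K$ of $\alpha_0$, this follows from the slope bounds. Further left, the curve has fallen by at least $1/K^2$. Further right, $w_1\ge1$. Since also $w_s(u)\le0$ for $u\le0$, we get $W_1=W_2=g_\varepsilon(\alpha_0)$.

Taking $\alpha_0=\alpha$ gives the upper bound $\widehat g_\varepsilon(\alpha)\le\widehat W_1(\varepsilon,\alpha)\le g_\varepsilon(\alpha)+\Delta$.

For the lower bound, suppose that $4K^3\Delta\le1$, and take $\alpha_0=\alpha-4K^2\Delta$. Some fixed threshold $h$, with $u=\widehat A_\varepsilon(h)-\alpha_0$, satisfies
$$g_\varepsilon(\alpha_0)-\Delta+w_2(u)\ \le\ 1-\widehat B_\varepsilon(h)\ \le\ g_\varepsilon(\alpha_0)+\Delta+w_1(u).$$
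So $|u|\le4K^2\Delta$. This gives $\widehat A_\varepsilon(h)\le\alpha$ and $w_2(u)\ge-2\Delta$. Therefore
$$\widehat g_\varepsilon(\alpha)\ge g_\varepsilon(\alpha_0)-3\Delta\ge g_\varepsilon(\alpha)-7K^3\Delta.$$
If $4K^3\Delta>1$, the resulting bound is trivial. Let $\Delta\downarrow\Delta_0$. ∎

**Corollary 1.** Condition on the labels. The costs built from $\widehat p_y$ are then nonrandom, and Proposition 2 applies to them. Put
$$\theta=\min_y\min\{p_y/\widehat p_y,\ \widehat p_y/p_y\}=1-O_p(n^{-1/2}).$$
If a coupling is feasible for one of the two costs, mixing it with weight $1-\theta$ on the identity coupling makes it feasible for the other. So the two costs give population rates that differ by at most $1-\theta$, for all $h$ and $\varepsilon$.

Thus the estimated values are uniformly within $O_p(n^{-1/2})$ of the true ones. Parts (i) and (ii) were deduced from such a bound deterministically. ∎

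### Backup: proof of Theorem 2

**Part (i).** Put $\gamma'=\gamma/\{2(n_*+1)^2\}$ and $\eta=(C_0+\sqrt{\log(1/\gamma')})/\sqrt{n_*}$. Fix $\alpha,\beta\in[0,1]$ that are multiples of $1/n_*$. By Theorem 1(iii), each of the following events has probability at most $\gamma'$:

- $\{\widehat g_\varepsilon(\alpha+\eta)<\beta-\eta\}$, for a budget with $g_\varepsilon(\alpha)\ge\beta$;
- $\{\widehat g_\varepsilon(\alpha)\ge\beta\}$, for a budget with $g_\varepsilon(\alpha+\eta)<\beta-\eta$.

Each family is nested in $\varepsilon$. Its union is an increasing union along a sequence of budgets, so it also has probability at most $\gamma'$. Take a union bound over $(\alpha,\beta)$. Rounding arguments up and values down then gives $d_L\le\eta+1/n_*$ for all budgets.

**Part (ii): the construction.** Fix an integer $K\ge16$ and $\theta\in(0,1)$. For $k=1,\dots,K$ and $\omega\in\{0,1\}^K$, put
$$r_k=\theta^{2(K+1-k)},\qquad t_k(\omega)=\begin{cases}\theta r_k,&\omega_k=1,\\ r_k/\theta,&\omega_k=0.\end{cases}$$
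Then $t_1(\omega)\le\dots\le t_K(\omega)<1$. Choose real points $x_\omega$ and $z_1,\dots,z_K$ at mutual distances at least $3$. Define the score as follows.

- Within distance $1$ of $x_\omega$, let $m(x)=K^{-1}\#\{k:|x-x_\omega|>t_k(\omega)\}$.
- Within distance $1$ of $z_j$, let $m=j/K$.
- Elsewhere, let $m=0$.

Sick cases are uniform on the $z_j$. Healthy cases lie on the $x_\omega$, with $q_k=P^0(\omega_k=1)$. The nonconstant fixed thresholds are the rules $h_k$ that flag $\{m\ge k/K\}$. This region is at distance $t_k(\omega)$ from $x_\omega$.

Take $\varepsilon_k=r_k/2$, so that each class has radius $r_k$. Moving every healthy case by $r_k$ shows that $A_{\varepsilon_k}(h_j)=1$ for $j<k$, and that $A_{\varepsilon_k}(h_k)\ge q_k$. Markov's inequality then gives
$$q_k\le A_{\varepsilon_k}(h_k)\le q_k+\theta,\qquad 1-B_{\varepsilon_k}(h_k)\ge\frac{K-k+1}K-\theta.\tag{5}$$
For $j>k$, the true positive rate of $h_j$ is at most $(K-k)/K$ even without shift. Hence
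$$g_{\varepsilon_k}(\alpha)\le\frac{K-k}K\ \text{ for }\alpha<q_k,\qquad g_{\varepsilon_k}(q_k+\theta)\ge\frac{K-k+1}K-\theta.\tag{6}$$

**Part (ii): the testing problem.** Under hypothesis $l\in\{1,\dots,K\}$, let the $\omega_k$ be independent with $q_k=\frac12+t\,\mathbb I\{k=l\}$, where $t\le1/4$. The Kullback–Leibler divergence of the sample from the one with all $q_k=1/2$ is at most $4nt^2$. If $16nt^2\le\log K$, Fano's inequality shows that every guess of $l$ errs, under some hypothesis, with probability at least
$$1-\frac{4nt^2+\log2}{\log K}\ge\frac12.$$
An estimator whose error is less than half the separation between the hypotheses identifies $l$. It remains to bound that separation.

For (a), take $t=1/4$, $\theta=1/8$ and $\log K\ge n$. By (5), $A_{\varepsilon_l}(h_l)$ is at least $3/4$ under hypothesis $l$ and at most $5/8$ under any other. The separation is at least $1/8$.

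For (b), take $K=\lceil n^{1/3}\rceil$, $t=\sqrt{\log K/(16n)}$ and $\theta=t/4$. For large $n$, we have $t\le1/K$. Apply the first bound in (6) with $k=l$ under hypothesis $l$, and the second under any other hypothesis. The two curves at $\varepsilon_l$ are at Lévy distance at least $\min\{t,1/K\}-\theta=3t/4$.

**Part (iii).** Let $X\in\{0,1\}$, $m(x)=x$ and $0\in\mathcal C$. Put $u=P^0(X=1)$ and $v=P^1(X=1)$. If $a\le u\le v$, then $\bar g_0(a)=G_0(a)=av/u$. Compare two pairs of values of $(u,v)$:

- $(a,1)$ and $(a(1+t),1)$, with $t=\frac12\min\{1,(an_0)^{-1/2}\}$;
- $(a,\frac12)$ and $(a,\frac12+t)$, with $t=1/(4\sqrt{n_1})$.

In each pair the targets differ by at least $t/2$. The sample divergences are at most $2an_0t^2\le1/2$ and $4n_1t^2\le1/2$, respectively. Pinsker's inequality and Le Cam's two-point bound finish the proof. ∎

### Backup: proof of Theorem 3

Condition on the doctors' histories, and fix $j$. Let $\widehat I_s$ be the set of budgets in $\mathcal E$ at which some rule passes with margin $se_n$. Define $I_s$ in the same way from the population rates. All these sets are initial segments of $\mathcal E$, and the $I_s$ are nonrandom.

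Apply Theorem 1(iii) at the three budgets $\max I_4$, $\min(\mathcal E\setminus I_2)$ and $\max I_2$, whenever they exist. Over all doctors, the probability that any estimation error at these budgets exceeds $e_n$ is at most $3J\cdot\gamma/(6J)=\gamma/2$. Otherwise, the three budgets give, in order, the three inclusions
$$I_4\subset\widehat I_3\subset I_2\subset\widehat I_1.$$
The first inclusion is (ii).

For (i), the rule $\widehat h_j$ passes with margin $e_n$ at $\max\widehat I_1\ge\max I_2$. By monotonicity, it also passes at $\max I_2$. The errors at that budget are at most $e_n$, so there the true rates satisfy $A(\widehat h_j)\le\underline\alpha_j$ and $1-B(\widehat h_j)\ge\overline\beta_j$. The same holds at all smaller budgets, which include every certified one. The doctors' bounds fail with probability at most $\gamma/2$. ∎

### Backup: proof of Theorem 4

Put $r_y=\varepsilon/p_y$ and $r=\mu r_0+r_1$. The index $Z$ is $1$-Lipschitz in $X$, and every transport of $Z$ can be realized at the same cost by moving $X$ along $w$. We may therefore work on the line, with cut-offs for $Z$.

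Let $F_y$ be the distribution function of $Z$ in class $y$, and put $\Phi=\mu(1-F_0)+F_1$. This function strictly decreases to the left of $t$ and strictly increases to the right. Also,
$$\Phi(z)=\Phi(t)+\tfrac S2(z-t)^2+o\big((z-t)^2\big),\qquad g_0(\alpha)=1+\mu\alpha-\Phi(t).$$

**Fixed thresholds.** By Proposition 1 with $\lambda=r_0/u$, the cut-off $z$ has
$$A_\varepsilon=1-F_0(z)+\inf_{u>0}\Big\{\frac{r_0}u+\int_0^u\Big(1-\frac xu\Big)f_0(z-x)\,dx\Big\}.$$
The integral increases with $u$. It equals $(1+o(1))f_0(z)u/2$ as $u\to0$, locally uniformly in $z$. So the infimum is $(1+o(1))\sqrt{2r_0f_0(z)}$. In the same way,
$$B_\varepsilon=F_1(z)+(1+o(1))\sqrt{2r_1f_1(z)}.$$
The cut-offs with $A_\varepsilon\le\alpha$ form a half-line that starts at $t+(1+o(1))\sqrt{2r_0/f_0(t)}$. Evaluating $1-B_\varepsilon$ as $z$ decreases to this point gives the first formula.

**Random thresholds: a rule that attains the bound.** Put $v=(12r/S)^{1/3}$. Draw the cut-off uniformly from an interval of length $v$, centred so that the false positive rate without shift is $\alpha-r_0/v$. Since $r_0/v=O(v^2)$, the centre is $t+O(v^2)$.

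The flagging probability is $(1/v)$-Lipschitz in $Z$, so a shift adds at most $r_y/v$ to the error rate in class $y$. Thus $A_\varepsilon\le\alpha$. The average of $\Phi$ over the interval is $\Phi(t)+Sv^2/24+o(v^2)$. Therefore
$$1-B_\varepsilon\ge g_0(\alpha)-\frac{Sv^2}{24}-\frac rv-o(v^2)=g_0(\alpha)-(1+o(1))\Big(\frac{9Sr^2}{32}\Big)^{1/3}.$$
This rule is a uniform limit from below of finite lotteries on $\mathcal C$. The same bound thus holds for $G_\varepsilon(\alpha)$.

**Random thresholds: no rule does better.** Choose $\zeta>0$ so that $\chi=(\Phi(t)+\zeta-\Phi)_+$ has integral $r$. As $\varepsilon\to0$, the support of $\chi$ shrinks to $t$, and $r\sim\frac43\zeta\sqrt{2\zeta/S}$. So $\zeta\sim(9Sr^2/32)^{1/3}$.

The Lipschitz constant of $\chi$ tends to zero, while the densities stay bounded away from zero near $t$. For small $\varepsilon$, therefore,
$$\widetilde F_0=F_0-\frac{r_0}r\chi,\qquad\widetilde F_1=F_1+\frac{r_1}r\chi$$
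are distribution functions. Their $W_1$ distances from $F_0$ and $F_1$ are $r_0$ and $r_1$. At every cut-off,
$$\mu(1-\widetilde F_0)+\widetilde F_1=\Phi+\chi\ge\Phi(t)+\zeta.$$
Averaging over the lottery shows that every random threshold has $\mu A_\varepsilon+B_\varepsilon\ge\Phi(t)+\zeta$. If $A_\varepsilon\le\alpha$, this gives $1-B_\varepsilon\le g_0(\alpha)-\zeta$. ∎
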